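\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Minimax Regret for Replicable Online\\Convex Optimization in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

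\begin{document}
\maketitle

\begin{abstract}
An online learner is replicable if two runs that share a random seed, but receive independent draws from the same sequence of loss distributions, take identical actions throughout with probability at least $1-\rho$. When the distributions vary over time, the best previous guarantee covers linear losses and needs about $d/(\rho^2\varepsilon^6)$ rounds to reach average regret $\varepsilon$ in dimension $d$. This article shows that, for Lipschitz convex losses, the optimal number of rounds is $d/(\rho^2\varepsilon^5)$ whenever $d$ exceeds $\varepsilon^{-6}$, both up to logarithmic factors. Equivalently, the minimax regret over $T$ rounds is $\widetilde\Theta(d^{1/5}T^{4/5}\rho^{-2/5})$ for $d$ between about $(\rho^2T)^{6/11}$ and $\rho^2T$. The upper bound holds in every dimension. It alternates a gradient step on the newest losses with a short Langevin diffusion on all past losses. The lower bound uses losses whose flat directions lie at the end of a chain of hidden subspaces. It shows that the probabilities of disagreement at successive decisions add up, even though the decisions concern the same subspaces and reuse the same data. For linear losses, we obtain the smaller regret $O(d^{1/4}T^{3/4}\rho^{-1/2})$ and show that it is optimal up to a logarithmic factor for small $\rho$. Under replicability, convex losses are therefore polynomially harder than linear ones.
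\end{abstract}

\section{Introduction}

A study that is repeated on new data should reach the same conclusions. For a sequential procedure, the conclusions are the decisions taken along the way, such as the allocations or routes chosen on each day. Replicability makes this requirement a property of the algorithm: with its internal randomness held fixed, the algorithm should return the same output on an independent sample \citep{ilps,gkm}.

\citet{abb} formulate this requirement for online learning in a changing environment. An oblivious adversary fixes one loss distribution for each of $T$ rounds. The learner must have small regret on every loss sequence, and two independent runs must produce the same sequence of actions with probability at least $1-\rho$. For linear losses in dimension $d$, they obtain regret $\widetilde O(d^{1/6}T^{5/6}\rho^{-1/3})$. Their lower bounds grow only as $\sqrt T/\rho$, and they leave the gap open. In particular, their results do not decide whether a changing environment forces a larger exponent of $T$ than the usual $1/2$.

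General convex losses raise a further difficulty. Without replicability, they reduce to linear losses by taking a gradient at the current action. A replicable learner, however, must randomize its actions to hide sampling fluctuations. Centered noise is free for a linear loss, whereas a convex loss can penalize it heavily in some directions. The learner can avoid those directions only by estimating them, and that estimate must itself be replicated.

We therefore study how much of the past a replicable learner should consult at each update. Our learner takes a gradient step on the newest block of losses and then runs a Langevin diffusion on the cumulative loss for a time $\tau$. We call this \emph{Langevin replay}. Its regret bound does not depend on $\tau$. A longer diffusion hides more of the fluctuation in the newest block, but exposes the action to more of the fluctuation in the history. Balancing the two effects gives regret of order $d^{1/5}T^{4/5}\rho^{-2/5}$, up to a logarithmic factor. We then show that no learner can improve on this rate in high dimensions.

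\subsection{Related work}

The closest work is \citet{abb}, whose model we adopt. Their learner for linear losses updates once per block and rounds the cumulative loss vector to a random grid. They assume $\ell_1$ bounds on the loss vectors and on the diameter of the action set, which imply our Euclidean bounds after translation and scaling. We retain their use of blocks. Replicable bandits with a fixed distribution were studied earlier by \citet{bandits}.

Correlated sampling converts closeness of output distributions into equality of outputs \citep{gkm,bun,kkmv}. \citet{kvyz} combine it with Gaussian noise to answer many statistical queries. Lower bounds for replicability begin with the canonical outputs of \citet{ilps}, and \citet{hopkins} relate the high-dimensional case to isoperimetry. \citet{composition} show that disagreement probabilities accumulate when independent problems, each with fresh samples, must be answered in sequence. Our decisions share both an unknown parameter and the data that identify it, so a different argument is needed.

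Our regret analysis carries the dual ascent view of \citet{sss} over to probability measures. It uses the evolution variational inequality for Langevin diffusions \citep{ags}, which \citet{dmm} apply to sampling. Tracking a Gibbs distribution by a Markov chain to minimize regret is due to \citet{nr}, and regularized Gibbs distributions are used for private convex optimization by \citet{gll}. We compare two diffusions through the coupling of \citet{atw}. For linear losses, we use the binary tree of \citet{dnpr} and \citet{css}, with the variance equalization of \citet{as}.

Our lower bound integrates by parts against a prior, as in fingerprinting arguments for private estimation \citep{ph,lt}. It also uses a regularized form of Lewis weights \citep{lewis,cp}, which is related to the scatter estimators of \citet{maronna}.

\subsection{Contributions}

Our results are as follows.

\begin{enumerate}[label=(\arabic*)]
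\item We construct a replicable learner for Lipschitz convex losses with regret $\widetilde O(d^{1/5}T^{4/5}\rho^{-2/5})$ in every dimension. This improves the rate of \citet{abb} and covers a larger class of losses.

\item We prove a lower bound that matches this rate up to logarithmic factors when $d$ is between about $(\rho^2T)^{6/11}$ and $\rho^2T$. It applies to all learners and to every $\rho\le1/100$.

\item For linear losses, we obtain regret $O(d^{1/4}T^{3/4}\rho^{-1/2})$. We give a matching lower bound, up to a logarithmic factor, when $\rho$ is below about $(d/T)^{1/6}$. In this range, it closes the gap for online linear optimization on the Euclidean ball.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:setup} defines the model. Section~\ref{sec:upper} presents Langevin replay and its guarantees. Section~\ref{sec:lower} gives the lower bound and the comparison with linear losses, and Section~\ref{sec:discussion} states what remains open. All proofs are in the supplementary material.

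\section{Replicable online optimization}
\label{sec:setup}

\subsection{Problem setup}

Let $\cK$ be a nonempty closed convex subset of the Euclidean unit ball in $\R^d$, and let $\Pi$ be the projection onto $\cK$. In round $t\le T$, the learner chooses $w_t\in\cK$ and then observes a convex, $1$-Lipschitz loss $f_t:\cK\to\R$. The action $w_t$ is a measurable function of $f_1,\ldots,f_{t-1}$ and a random seed $\omega$. The regret on a fixed loss sequence is
\[
\E_\omega\sum_{t=1}^Tf_t(w_t)-\min_{u\in\cK}\sum_{t=1}^Tf_t(u).
\]
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the Frobenius and operator norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Replicability and minimax regret}

Fix distributions $\mathcal D_1,\ldots,\mathcal D_T$ over losses, and draw two independent sequences from their product. Run the learner on both with the same seed, obtaining actions $(w_t)$ and $(w_t')$. The learner is \emph{$\rho$-replicable} if
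\[
\Pp(w_t=w_t'\text{ for every }t\le T)\ge1-\rho
\]
for every choice of the distributions. This is the adversarial replicability of \citet{abb}.

Let $\mathfrak R(T,d,\rho)$ be the infimum of the worst-case regret over $\rho$-replicable learners when $\cK$ is the unit ball. Define $\mathfrak R^{\mathrm{lin}}(T,d,\rho)$ in the same way for linear losses. Our bounds are expressed through the effective horizon
\[
N=\max\{1,\rho^2T/d\}.
\]
In this notation, the earlier rate $d^{1/6}T^{5/6}\rho^{-1/3}$ is $TN^{-1/6}$ whenever it is below $T$.

\subsection{Correlated sampling}

Both of our learners draw from densities by the following standard rule \citep{angel}. The seed contains a unit Poisson process on $\R^d\times(0,\infty)^2$. Given a density $p$, take the point $(x,y,z)$ with the least $z$ among those with $y\le p(x)$, and return $x$. The output $X_p$ has density $p$. Two densities give the same output if the first point below their maximum also lies below their minimum. Hence
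\begin{equation}
\Pp(X_p\ne X_q)\le2\TV(p,q).
\label{eq:coupling}
\end{equation}
Each draw uses a separate Poisson process.

\section{Langevin replay}
\label{sec:upper}

We first define the learner. We then bound its regret and its probability of disagreement, and finally choose its parameters.

\subsection{Construction of the learner}

To remove the constraint and any nonsmoothness, extend and smooth each loss by setting
\[
f_t^\circ(y)=\min_{u\in\cK}\{f_t(u)+\|y-u\|\},
\qquad
\varphi_t(y)=\E f_t^\circ(y+\xi/T),\quad \xi\sim\cN(0,I/d).
\]
The function $\varphi_t$ is convex, smooth, and $1$-Lipschitz on $\R^d$, and its gradient is $T\sqrt d$-Lipschitz. Since $\Pi$ is nonexpansive, $f_t^\circ(y)\ge f_t(\Pi y)$. Thus
\begin{equation}
f_t(\Pi y)\le\varphi_t(y)\quad(y\in\R^d),
\qquad
\varphi_t(u)\le f_t(u)+1/T\quad(u\in\cK).
\label{eq:surrogate}
\end{equation}

The learner has parameters $k\in\{1,\ldots,T\}$, $\lambda>0$, and $\tau>0$. Divide the rounds into $k$ consecutive blocks of length at most $B=\lceil T/k\rceil$. Let $h_j$ be the sum of the $\varphi_t$ in block $j$, and let $F_j=h_1+\cdots+h_j$. Draw $X_1\sim\cN(0,I/d)$ from the seed. Throughout block $j$, play $\Pi X_j$. At the end of the block, consider the diffusion
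\begin{equation}
Y_0=X_j-\frac{\nabla h_j(X_j)}{\lambda},
\qquad
\mathrm dY_s=-\left\{Y_s+\frac{\nabla F_j(Y_s)}{\lambda}\right\}\mathrm ds+\sqrt{\frac2d}\,\mathrm dZ_s,
\label{eq:replay}
\end{equation}
where $Z$ is a standard Brownian motion. Draw $X_{j+1}$ from the law of $Y_\tau$ by correlated sampling.

\subsection{Regret and disagreement bounds}

As $\tau\to0$, the update becomes online gradient descent on the blocks. As $\tau\to\infty$, it becomes a fresh draw from a Gibbs distribution of the cumulative loss. For intermediate $\tau$, the law of $X_{j+1}$ need not be close to that Gibbs distribution. Nevertheless, one regret bound covers every $\tau$.

\begin{proposition}
\label{prop:regret}
For every $\tau>0$, every $\sigma\in(0,1]$, and every loss sequence, the regret of Langevin replay is at most
\[
1+T\sigma+\lambda\left(\frac12+\log\frac1\sigma\right)+\frac{BT}{2\lambda}.
\]
\end{proposition}

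The diffusion time can therefore be chosen for replicability alone.

\begin{proposition}
\label{prop:disagreement}
For every product distribution over losses, two runs of Langevin replay disagree with probability at most
\[
\frac{2k\sqrt d}{\lambda}\left(\frac B\tau+\tau T\right)^{1/2}.
\]
\end{proposition}

The term $B/\tau$ comes from the newest block, whose fluctuation moves the starting point by about $\sqrt B/\lambda$. The term $\tau T$ comes from the history, whose fluctuation changes the drift by about $\sqrt T/\lambda$. Taking $\tau=1$ recovers the rate $TN^{-1/6}$. The two terms are balanced by the shorter time $\tau=\sqrt{B/T}$, which gives the following guarantee.

\begin{theorem}
\label{thm:upper}
For all $T$, $d$, $\cK$, and $\rho\in(0,1)$, there is a $\rho$-replicable learner with regret at most
\[
(6+2\log N)\,TN^{-1/5}
\]
on every sequence of convex, $1$-Lipschitz losses.
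\end{theorem}

\section{Minimax optimality}
\label{sec:lower}

We now show that the tradeoff in Proposition~\ref{prop:disagreement} constrains every learner. We describe the losses, state the lower bound, and then compare it with the linear case. Throughout this section, $\rho\le1/100$ and $\Lambda=\log(N/\rho)$.

\subsection{Construction of the hard losses}
\label{sec:instance}

Fix $k=16^{L-1}\le T$, where $L\ge2$ is an integer, and set
\[
D=k^{-1/4},\quad \eta=\frac{D^2}2,\quad b=\left\lfloor\frac dL\right\rfloor,\quad n=Lb,\quad r=\left\lfloor\frac{nD^2}{10^4}\right\rfloor,\quad B=\left\lfloor\frac Tk\right\rfloor.
\]
The losses depend only on the first $n$ coordinates, so we work in $\R^n$. Let $P_1,\ldots,P_L$ project onto consecutive groups of $b$ coordinates, and put $\Gamma=\sum_l2^{1-l}P_l$. The eigenvalues of $\Gamma$ halve from $1$ down to $D$.

The adversary draws a Haar orthogonal matrix $O$ and independent vectors $g_1,\ldots,g_k\sim\cN(0,P_L/b)$. Write $Q_l=OP_lO^\top$ and $v_j=Og_j$. The first $kB$ rounds form $k$ phases of length $B$, and any remaining rounds have zero loss. In round $t$ of phase $j$, let
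\[
\Xi_t=R_t\Gamma O^\top,\qquad x_t=v_j+\zeta_t,
\]
where $R_t\in\R^{r\times n}$ and $\zeta_t\in\R^n$ have independent $\cN(0,1/n)$ entries. The loss is
\begin{equation}
f_t=\frac{\ell_t}{\max\{4,\|\Xi_t\|_{\op}+\|x_t\|\}},
\qquad
\ell_t(w)=\|\Xi_tw\|+(\eta-\langle x_t,w\rangle)_+.
\label{eq:hard}
\end{equation}
These losses are convex and $1$-Lipschitz. Given $O$ and $g_1,\ldots,g_k$, they are independent.

The vector $\eta\sum_jv_j$ has small loss in every phase. To compete with it in phase $j$, an action needs inner product of order $\eta$ with $v_j$ and a component of norm $O(D)$ in the range of $Q_1$. Informally, the learner has two choices. Isotropic randomization is limited to radius about $D$, which leaves the action sensitive to the estimate of $v_j$. Larger randomization must treat some pair of adjacent subspaces differently, which makes the action sensitive to the estimate of $O$. Adjacent subspaces are hard to separate because their scales differ only by a factor of two.

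\subsection{Lower bound}

The following result makes no assumption on how the learner randomizes.

\begin{proposition}
\label{prop:lower}
There is an absolute constant $C_0$ with the following property. Let $k\ge16$ be a power of $16$, and let $H=\log(k/\rho)$. If
\[
d\ge C_0k^3H^2
\qquad\text{and}\qquad
\rho^2T\le\frac{dk^{5/2}}{C_0H^{10}},
\]
then $\mathfrak R(T,d,\rho)\ge T/(1600\sqrt k)$.
\end{proposition}

Together with Theorem~\ref{thm:upper}, this determines the minimax regret.

\begin{theorem}
\label{thm:minimax}
If $d\ge CN^{6/5}\Lambda^{14}$, then
\[
c\,\Lambda^{-2}\,TN^{-1/5}\le\mathfrak R(T,d,\rho)\le(6+2\log N)\,TN^{-1/5}.
\]
\end{theorem}

For example, take $\rho=1/100$ and $d=\lceil T^\gamma\rceil$ with $6/11<\gamma\le1$. The minimax regret is then $T^{(4+\gamma)/5}$ up to logarithmic factors. The same bounds give the number of rounds needed for a prescribed accuracy.

\begin{corollary}
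\label{cor:rounds}
Let $0<\varepsilon<1/6400$ and $\Lambda_\varepsilon=\log\{1/(\rho\varepsilon)\}$. If $T\ge Cd\Lambda_\varepsilon^5/(\rho^2\varepsilon^5)$, then $\mathfrak R(T,d,\rho)\le\varepsilon T$. If $d\ge C\varepsilon^{-6}\Lambda_\varepsilon^2$ and $T\le cd/(\rho^2\varepsilon^5\Lambda_\varepsilon^{10})$, then $\mathfrak R(T,d,\rho)>\varepsilon T$.
\end{corollary}

\subsection{Comparison with linear losses}

Linear losses allow isotropic randomization at a constant radius. The learner then has no need to revisit the history through a diffusion, and the rate improves.

\begin{theorem}
\label{thm:linear}
For linear losses and every $\cK$, there is a $\rho$-replicable learner with regret at most $48\,TN^{-1/4}$. If $\rho\le cN^{-1/4}\Lambda^{-1/2}$, then
\[
c\,\Lambda^{-1/2}\,TN^{-1/4}\le\mathfrak R^{\mathrm{lin}}(T,d,\rho)\le48\,TN^{-1/4}.
\]
\end{theorem}

In the range of Theorem~\ref{thm:minimax}, it follows that $\mathfrak R/\mathfrak R^{\mathrm{lin}}\ge cN^{1/20}\Lambda^{-2}$. Hence no reduction from convex to linear losses can preserve both replicability and the regret rate.

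\section{Discussion}
\label{sec:discussion}

We have determined the minimax regret of replicable online convex optimization in high dimensions, up to logarithmic factors. The exponent $4/5$ arises from a balance between the fluctuation of the newest losses and that of the history. The same two quantities govern the learner and the lower bound.

Several cases are not settled here. We do not determine the convex rate for $d$ well below $(\rho^2T)^{6/11}$, or the linear rate for larger $\rho$. In particular, we do not address the question of \citet{abb} about a fixed number of experts and fixed $\rho$. Our learners use exact correlated sampling in $\R^d$, and we make no claim about running time. It would be useful to know whether the same rates can be attained in polynomial time.

\clearpage
\section*{Supplementary material}

This supplement first states the standard inequalities that we use. It then gives two lemmas for the lower bounds, followed by the proofs of all results.

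\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}

\section{Standard inequalities}

Write $\cW$ for the quadratic Wasserstein distance. All probability measures to which it is applied have finite second moments.

\step{Langevin diffusions.}
Let $V$ be smooth and $1$-strongly convex with Lipschitz gradient. Let $\mu_s$ be the law at time $s$ of $\mathrm dY=-\nabla V(Y)\,\mathrm ds+\sqrt{2/d}\,\mathrm dZ$. Put $\cE(\nu)=\int V\,\mathrm d\nu+d^{-1}\int\nu\log\nu$, with $\cE(\nu)=\infty$ if $\nu$ has no density. Then $\cE(\mu_s)$ is finite and nonincreasing for $s>0$, and for almost every $s$,
\[
\frac12\frac{\mathrm d}{\mathrm ds}\cW^2(\mu_s,\nu)+\frac12\cW^2(\mu_s,\nu)\le\cE(\nu)-\cE(\mu_s)
\]
\citep[Sections 11.1 and 11.2]{ags}. Multiplying by $e^s$ and integrating gives
\begin{equation}
\frac{e^\tau}2\cW^2(\mu_\tau,\nu)\le\frac12\cW^2(\mu_0,\nu)+(e^\tau-1)\{\cE(\nu)-\cE(\mu_\tau)\}.
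\label{eq:evi}
\end{equation}

\step{Gaussian measures.}
For $\gamma_d=\cN(0,I/d)$, the inequality of \citet{talagrand} states that
\begin{equation}
\tfrac12\cW^2(\gamma_d,\nu)\le d^{-1}\KL(\nu\,\|\,\gamma_d).
\label{eq:talagrand}
\end{equation}
A $1$-Lipschitz function of a standard Gaussian vector has variance at most one, and exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. An $r\times n$ standard Gaussian matrix has expected operator norm at most $\sqrt r+\sqrt n$ \citep{ds}. A polynomial $S$ of degree at most two in a Gaussian vector satisfies $\|S\|_{L^q}\le(q-1)\|S\|_{L^2}$ for $q\ge2$ \citep[Theorem 5.10]{janson}.

\section{Tools for the lower bounds}

\subsection{Modal action sequences}
\label{app:modal}

Both lower bounds use the following setting. A parameter $\vartheta$ is drawn independently of the seed. Given $\vartheta$, each round in $k$ phases has an independent Gaussian observation, and its loss is a fixed function of that observation. The means and the positive definite covariances are smooth in $\vartheta$.

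Fix a $\rho$-replicable learner. Given $(\omega,\vartheta)$, let $p_j$ be the largest mass of an atom in the law of its actions in the first $j$ phases. Then $1=p_0\ge p_1\ge\cdots\ge p_k$, and we set $\Delta_j=p_{j-1}-p_j$. If $p_j>1/2$, the largest atom is unique, and we call it the \emph{modal sequence}. Let $W_j$ be its average action in phase $j$, with $W_j=0$ if $p_j\le1/2$. Put $h(x)=x\log(e/x)$, which is concave and increasing on $[0,1]$.

\begin{lemma}
\label{lem:modal}
We have $\sum_j\E\Delta_j=\E(1-p_k)\le\rho$. For each seed, $p_j$ is continuous in $\vartheta$. On $\{p_j>1/2\}$, the vector $W_j$ is locally constant, and $p_j$ and $\Delta_j$ are smooth. On this set, a directional derivative $\partial$ in $\vartheta$ satisfies
\[
|\partial p_j|\le\sqrt{\mathcal I},
\qquad
|\partial\Delta_j|\le e\sqrt{\mathcal I}\,h(\Delta_j),
\]
where $\mathcal I$ is the Fisher information of the observations in that direction.
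\end{lemma}

Fix a smooth $\chi:\R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[3/2,\infty)$. We use the cutoffs
\[
\phi_j=\chi\{8(1-p_{j-1})\},\qquad\psi_j=\chi(8\Delta_j).
\]
Both equal one when $p_j\ge7/8$. The support of $\phi_j$ lies in $\{p_{j-1}>3/4\}$. Within that set, the support of $\psi_j$ lies in $\{p_j>1/2\}$, so Lemma~\ref{lem:modal} applies wherever the cutoffs are differentiated.

\subsection{A clipped second moment}

A learner may reuse a few directions that it has already replicated. The next lemma constructs a matrix $A$ that suppresses such directions, and a matrix $M$ that measures the second moment that remains.

\begin{lemma}
\label{lem:clip}
Let $L\ge2$ and $\delta>0$. Let $\nu$ be a measure of mass at most one on $\{u\in\R^n:1+\|u\|^2\le4^L\}$. There is a unique $A\succ0$ satisfying
\begin{equation}
A^{-1}=I+\frac1\delta\int\beta(u)uu^\top\mathrm d\nu,
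\qquad
\beta(u)=(1+u^\top Au)^{1/L-1}.
\label{eq:fixed}
\end{equation}
The matrix $M=\delta(I-A)$ has the following properties.

\textnormal{(i)} We have $0\preceq M\preceq\delta I$, $M\preceq\int uu^\top\mathrm d\nu$, and $\frac12\nu\{u^\top Au>1\}\le\tr M\le4$.

\textnormal{(ii)} Suppose that $\nu(\cdot)=\E[a\mathbf1\{U\in\cdot\}]$, where $a\in[0,1]$ and $U$ are random and depend on a parameter. For each outcome, suppose that $a$ is continuously differentiable in the parameter and $U$ is locally constant near the support of $a$. Suppose also that the gradient of $a$ is dominated by an integrable variable. Then $M$ is continuously differentiable. At each parameter value there is a random matrix $J$, with $\|J\|_F\le4L$, such that every directional derivative satisfies
\[
\partial M=\E[(\partial a)J].
\]
\end{lemma}

\section{Technical proofs}

\subsection{Proof of Proposition~\ref{prop:regret}}
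\begin{proof}
We establish an inequality that is preserved by both parts of the update, and then evaluate it at a Gaussian distribution around the comparator. Fix the losses. Let $\pi_j$ be the law of $X_j$, let $B_j$ be the length of block $j$, and define
\[
\cE_j(\nu)=\frac1\lambda\int F_j\,\mathrm d\nu+\frac1d\KL(\nu\,\|\,\gamma_d),
\qquad
a_j=\sum_{i\le j}\left\{\frac{\E h_i(X_i)}\lambda-\frac{B_i^2}{2\lambda^2}\right\}.
\]
We claim that
\begin{equation}
\cE_j(\nu)\ge a_j+\tfrac12\cW^2(\pi_{j+1},\nu)\qquad\text{for every }\nu.
\label{eq:invariant}
\end{equation}
For $j=0$, this is \eqref{eq:talagrand}. Suppose it holds for $j-1$, and let $\mu_s$ be the law of $Y_s$ in \eqref{eq:replay}.

\step{The gradient step.}
Convexity and $\|\nabla h_j\|\le B_j$ give, for all $x$ and $u$,
\[
\frac12\left\|x-\frac{\nabla h_j(x)}\lambda-u\right\|^2\le\frac12\|x-u\|^2+\frac{h_j(u)-h_j(x)}\lambda+\frac{B_j^2}{2\lambda^2}.
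\]
Integrate against an optimal coupling of $\pi_j$ and $\nu$. Since $\cE_j(\nu)=\cE_{j-1}(\nu)+\lambda^{-1}\int h_j\,\mathrm d\nu$, the induction hypothesis yields
\begin{equation}
\cE_j(\nu)\ge a_j+\tfrac12\cW^2(\mu_0,\nu)\qquad\text{for every }\nu.
\label{eq:half}
\end{equation}

\step{The diffusion.}
Up to an additive constant, $\cE_j$ is the functional in \eqref{eq:evi} for $V(y)=\|y\|^2/2+F_j(y)/\lambda$. Taking $\nu=\mu_\tau$ in \eqref{eq:half} shows that $\cE_j(\mu_\tau)\ge a_j$. Hence \eqref{eq:evi} and \eqref{eq:half} give
\[
\frac{e^\tau}2\cW^2(\mu_\tau,\nu)\le\{\cE_j(\nu)-a_j\}+(e^\tau-1)\{\cE_j(\nu)-a_j\}.
\]
Since $\mu_\tau=\pi_{j+1}$, this proves \eqref{eq:invariant}.

\step{The comparator.}
For $u\in\cK$, take $\nu=\cN(u,\sigma^2I/d)$. Then $\int F_k\,\mathrm d\nu\le F_k(u)+T\sigma$ and
\[
\frac1d\KL(\nu\,\|\,\gamma_d)=\frac{\|u\|^2+\sigma^2-1}2+\log\frac1\sigma\le\frac12+\log\frac1\sigma.
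\]
The result follows from $a_k\le\cE_k(\nu)$, $\sum_jB_j^2\le BT$, and \eqref{eq:surrogate}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:disagreement}}
\begin{proof}
We compare each run with a reference run that uses the same seed and the mean losses $\bar\varphi_t=\E\{\varphi_t-\varphi_t(0)\}$. Bars denote its quantities. The reference run is independent of the sampled losses. Independence across rounds gives, for every fixed $y$,
\begin{equation}
\E\|\nabla h_j(y)-\nabla\bar h_j(y)\|^2\le B,
\qquad
\E\|\nabla F_j(y)-\nabla\bar F_j(y)\|^2\le T.
\label{eq:variance}
\end{equation}

\step{One transition.}
Fix $x$ and the sampled losses. Let $K$ and $\bar K$ be the laws of the next state when $X_j=\bar X_j=x$. Let $\bar Y$ be the reference diffusion, and put $V(y)=\|y\|^2/2+F_j(y)/\lambda$. On $[0,\tau)$, solve
\[
e_0=\frac{\nabla\bar h_j(x)-\nabla h_j(x)}\lambda,
\qquad
\dot e_s=-\{\nabla V(\bar Y_s+e_s)-\nabla V(\bar Y_s)\}-\frac{e_s}{\tau-s}.
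\]
Convexity gives $\frac{\mathrm d}{\mathrm ds}\|e_s\|^2\le-2\|e_s\|^2/(\tau-s)$, so $\|e_s\|\le(1-s/\tau)\|e_0\|$. The process $\widetilde Y=\bar Y+e$ therefore starts at $x-\nabla h_j(x)/\lambda$ and ends at $\bar Y_\tau$. It satisfies
\[
\mathrm d\widetilde Y_s=\{-\nabla V(\widetilde Y_s)+u_s\}\,\mathrm ds+\sqrt{\frac2d}\,\mathrm dZ_s,
\qquad
u_s=\frac{(\nabla F_j-\nabla\bar F_j)(\bar Y_s)}\lambda-\frac{e_s}{\tau-s}.
\]
The drift $u_s$ is adapted and bounded. After the Girsanov change of measure that removes it, $\widetilde Y_\tau$ has law $K$. Data processing gives
\[
\KL(\bar K\,\|\,K)\le\frac d4\int_0^\tau\E_Z\|u_s\|^2\,\mathrm ds.
\]
Since $\bar Y$ is independent of the sampled losses, averaging over them and using \eqref{eq:variance} yields
\[
\E\KL(\bar K\,\|\,K)\le\frac d{2\lambda^2}\left(\tau T+\frac B\tau\right).
\]

\step{The full sequence.}
The state $\bar X_j$, the sampled losses, and the next Poisson process are independent. By \eqref{eq:coupling} and the inequalities of Pinsker and Jensen,
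\[
\Pp(X_j=\bar X_j,\ X_{j+1}\ne\bar X_{j+1})\le\frac{\sqrt d}\lambda\left(\tau T+\frac B\tau\right)^{1/2}.
\]
Since $X_1=\bar X_1$, summing over $j$ and over the two runs proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
If $N=1$, a constant action has regret at most $2T$. Otherwise, take
\[
k=\lceil N^{2/5}\rceil,\qquad\tau=\sqrt{B/T},\qquad\lambda=7TN^{-1/5},\qquad\sigma=N^{-1/5}.
\]
Here $B\le2T/k$, $k\le2N^{2/5}$, and $\sqrt{dT}=\rho T/\sqrt N$. The bound in Proposition~\ref{prop:disagreement} is therefore at most $4k^{3/4}\sqrt{dT}/\lambda\le\rho$. Proposition~\ref{prop:regret} bounds the regret by
\[
1+TN^{-1/5}\left(1+\tfrac72+\tfrac75\log N+\tfrac17\right).
\]
The claim follows because $1\le TN^{-1/5}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:modal}}
\begin{proof}
Given $(\omega,\vartheta)$, two independent runs agree with probability at most $p_k$. Given $\vartheta$, the losses have a product distribution, so replicability implies $\E p_k\ge1-\rho$.

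The law of the observations is continuous in total variation. Hence $p_j$ is continuous, and the modal sequence is locally constant on $\{p_j>1/2\}$. There it extends the modal sequence through phase $j-1$. Thus $p_j$ is locally the probability of a fixed event. The same holds for $\Delta_j$, whose event is that the learner follows the modal sequence through phase $j-1$ and leaves it in phase $j$.

The probability $\pi$ of a fixed event $E$ is smooth, with $\partial\pi=\E[S\mathbf1_E]$ for the score $S$. The score is a Gaussian polynomial of degree at most two with $\E S^2=\mathcal I$. Cauchy--Schwarz gives $|\partial\pi|\le\sqrt{\mathcal I}$. If $\pi=0$, then $\partial\pi=0$. Otherwise, H\"older's inequality with $q=2+\log(1/\pi)$ gives
\[
|\partial\pi|\le\pi^{1-1/q}(q-1)\sqrt{\mathcal I}\le e\sqrt{\mathcal I}\,h(\pi).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clip}}
\begin{proof}
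Write $A=(I+\Sigma/\delta)^{-1}$, so that \eqref{eq:fixed} becomes $\Sigma=\int\beta uu^\top\mathrm d\nu$.

\step{Existence and uniqueness.}
The right side maps the compact convex set $\{0\preceq\Sigma\preceq\int uu^\top\mathrm d\nu\}$ continuously into itself, so a solution exists. Let $A$ and $A'$ be solutions, and let $t\ge1$ be least with $A'\preceq tA$. Then $\beta\le t^{1-1/L}\beta'$, and \eqref{eq:fixed} gives $A'\preceq t^{1-1/L}A$. Hence $t=1$, and $A=A'$ by symmetry.

\step{Part (i).}
The matrix inequalities follow from $M=\Sigma(I+\Sigma/\delta)^{-1}$. Put $y=A^{1/2}u$ and $q=\|y\|^2$. Multiplying \eqref{eq:fixed} by $A^{1/2}$ on both sides gives
\[
M=\int\beta yy^\top\mathrm d\nu.
\]
The trace bounds follow because $\beta q\le(1+q)^{1/L}\le4$, while $\beta q\ge1/2$ when $q>1$.

\step{Part (ii).}
For a variation $\partial\Sigma$, write $Y=A^{1/2}(\partial\Sigma)A^{1/2}$. Then $\partial M=A^{1/2}YA^{1/2}$ and $\partial q=-y^\top Yy/\delta$. The linearization of the equation for $\Sigma$ is therefore
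\[
Y-\left(1-\frac1L\right)\mathcal TY=\E[(\partial a)\beta yy^\top],
\qquad
\mathcal TY=\frac1\delta\int\beta\,\frac{y^\top Yy}{1+q}\,yy^\top\mathrm d\nu,
\]
where $\beta$ and $y$ are evaluated at $U$ inside the expectation. The operator $\mathcal T$ on symmetric matrices is self-adjoint. Since $(y^\top Yy)^2\le q\,y^\top Y^2y$,
\[
0\le\langle Y,\mathcal TY\rangle\le\frac1\delta\tr(MY^2)\le\|Y\|_F^2.
\]
Thus $\mathrm{id}-(1-1/L)\mathcal T$ has an inverse $\mathcal S$ of norm at most $L$. The implicit function theorem and uniqueness show that $M$ is continuously differentiable. The formula holds with $J=A^{1/2}\mathcal S(\beta yy^\top)A^{1/2}$, and $\|J\|_F\le L\beta q\le4L$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
If $T<k$, the losses $w\mapsto\pm w^{(1)}$ on the first coordinate, with independent uniform signs, force expected regret at least $\sqrt{T/3}\ge T/\sqrt{3k}$. Assume that $T\ge k$, and use the losses of Section~\ref{sec:instance} with $\vartheta=(O,g_1,\ldots,g_k)$. Suppose that a $\rho$-replicable learner has regret at most $\eta kB/400$ on every sequence. Since $\eta kB/400\ge T/(1600\sqrt k)$, it suffices to reach a contradiction.

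We first select a phase in which the modal action is accurate and few new disagreements occur. Integration by parts in $O$ then shows that this action is short once its reused directions are suppressed. Integration by parts in $g_j$ shows that so short a vector cannot have the required correlation with $v_j$.

Constants $C$ below do not depend on $C_0$, which we take sufficiently large. We have $L\le H$ and $n\ge d/2$, so the hypotheses give
\begin{equation}
b\ge\frac{C_0k^3H}2,
\qquad
\kappa:=\frac{D\rho}k\sqrt{\frac Tn}\le\frac{2}{\sqrt{C_0}\,H^5}.
\label{eq:regime}
\end{equation}
In particular, $e^{-b/2}\le\rho/k$ and $D/200\le\sqrt{r/n}\le D/100$.

\step{An accurate phase.}
Let $w^*=\eta\sum_jv_j$. Then $2O^\top w^*\sim\cN(0,P_L/b)$, so
\[
\E\|\Xi_tw^*\|\le\sqrt{r/n}\,D/2\le\eta/100,
\qquad
\E\|w^*-\Pi w^*\|\le b^{-1/2}/2.
\]
For $t$ in phase $j$,
\[
\langle x_t,w^*\rangle-\eta=\eta(\|g_j\|^2-1)+\eta\sum_{i\ne j}\langle g_i,g_j\rangle+\langle\zeta_t,w^*\rangle.
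\]
The terms are uncorrelated, and their second moments sum to at most $3k\eta^2/b\le1/b$. Since $4f_t\le\ell_t$ and $f_t$ is $1$-Lipschitz on $\R^n$, we obtain $4\E f_t(\Pi w^*)\le\eta/100+3b^{-1/2}$.

Put $K_t=\|\Xi_t\|_{\op}+\|x_t\|$. It is at most $\|R_t\|_{\op}+\|g_j\|+\|\zeta_t\|$, which has mean at most $4$ and variance at most $3/b$. Hence $\E(K_t-4)_+\le2b^{-1/2}$. On the unit ball, $\ell_t\le K_t+\eta$, and so $\ell_t\le4f_t+2(K_t-4)_+$. The regret assumption now gives
\[
\frac1{kB}\sum_{t\le kB}\E\ell_t(w_t)\le\frac\eta{50}+7b^{-1/2}\le0.03\,\eta.
\]

The action $w_t$ is independent of $(R_t,\zeta_t)$. For fixed $w$ and $O$, we have $\E\|\Xi_tw\|\ge\frac12\sqrt{r/n}\,\|\Gamma O^\top w\|\ge D\|Q_1w\|/400$. Let $\bar w_j$ be the average action in phase $j$, and put
\[
e_j=\frac D{400}\|Q_1\bar w_j\|+(\eta-\langle v_j,\bar w_j\rangle)_+.
\]
Jensen's inequality gives $k^{-1}\sum_j\E e_j\le0.03\,\eta$. By Lemma~\ref{lem:modal} and averaging, some $j$ satisfies both $\E e_j\le0.06\,\eta$ and $\E\Delta_j\le2\rho/k$. Fix this $j$, and drop the subscript from $W_j,\Delta_j,\phi_j,\psi_j$. Concavity gives
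\begin{equation}
\E h(\Delta)\le C\rho H/k.
\label{eq:hazard}
\end{equation}
Define the event
\[
\mathcal G=\{p_j\ge7/8,\ \|Q_1W\|\le100D,\ \langle v_j,W\rangle\ge\eta/2\}.
\]
Markov's inequality gives $\Pp(p_j<7/8)\le8\rho$ and $\Pp(e_j>\eta/2)\le0.12$. If $p_j\ge7/8$ and $\mathcal G$ fails, then $e_j>\eta/2$ with conditional probability at least $7/8$. Therefore
\begin{equation}
\Pp(\mathcal G)\ge1-0.08-\tfrac87(0.12)\ge\tfrac34.
\label{eq:good}
\end{equation}

\step{The clipped second moment.}
Set $\theta=1500\sqrt L\,D$ and $\delta=k^{-2}$. Condition on $\omega$, $O$, and $g_1,\ldots,g_{j-1}$, which determine $p_{j-1}$. If $p_{j-1}>3/4$, apply Lemma~\ref{lem:clip} with
\[
U=W/\theta,\qquad a=\psi\,\chi\!\left(\frac{\|Q_1W\|}{100D}\right),
\]
where the expectation is over $g_j$. The norm condition holds because $\|U\|\le1/D=2^{L-1}$. If $p_{j-1}\le3/4$, set $A=I$ and $M=0$. The matrices $A$ and $M$ do not depend on $g_j$. Put $m_l=\phi\tr(Q_lM)$. Lemma~\ref{lem:clip}(i) gives
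\begin{equation}
m_1\le\left(\frac{150D}\theta\right)^2=\frac1{100L},
\qquad
\|M\|_F\le\sqrt{\delta\tr M}\le\frac2k.
\label{eq:small}
\end{equation}

\step{Rotations between adjacent subspaces.}
Fix $l<L$. Let $i$ range over coordinate group $l$ and $i'$ over group $l+1$, and write $O_i$ for column $i$ of $O$. Let $\partial_{ii'}$ be the derivative along the rotation with $\partial_{ii'}O_i=O_{i'}$ and $\partial_{ii'}O_{i'}=-O_i$, with $g_1,\ldots,g_k$ held fixed. Let $\nabla$ be the vector of these $b^2$ derivatives.

We bound the Fisher information in a direction $\sum\alpha_{ii'}\partial_{ii'}$ with $\sum\alpha_{ii'}^2=1$. This direction moves $O$ to $Oe^{s\Omega}$, where $\Omega_{i'i}=-\Omega_{ii'}=\alpha_{ii'}$. A row of $\Xi_t$ has the form $O\Gamma z/\sqrt n$ with $z$ standard Gaussian. Its score is
\[
z^\top\Gamma^{-1}\Omega\Gamma z=\left(2-\frac12\right)\sum\alpha_{ii'}z_iz_{i'},
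\]
which has variance $9/4$. The score of $x_t$ in phase $j'$ is $n\langle\zeta_t,O\Omega g_{j'}\rangle$, with variance $n\|\Omega g_{j'}\|^2$. Let $G$ be the matrix with columns $g_1,\ldots,g_k$. Since $\|\Omega P_L\|_F\le1$ and $B\le TD^4$,
\[
\mathcal I\le\tfrac94rT+Bn\|G\|_{\op}^2\le nTD^2(1+\|G\|_{\op})^2.
\]
We have $\E\|G\|_{\op}\le1+\sqrt{k/b}\le2$, so Gaussian concentration gives $\E(\|G\|_{\op}-3)_+\le e^{-b/2}\le\rho/k$. Thus every random variable $X\in[0,1]$ satisfies
\[
\E[(1+\|G\|_{\op})X]\le4\E X+\rho/k.
\]
The gradient $\nabla\phi$ vanishes unless $p_{j-1}\le7/8$, an event of probability at most $8\rho$. Also, $\|Q_1w\|$ changes at rate at most one along each of the above directions when $\|w\|\le1$. Lemma~\ref{lem:modal} and \eqref{eq:hazard} therefore give
\begin{equation}
\E\|\nabla\phi\|\le CD\sqrt{nT}\,\rho,
\qquad
\E[\phi\|\nabla a\|]\le CD\sqrt{nT}\,\frac{\rho H}k+\frac CD.
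\label{eq:gradients}
\end{equation}

\step{Integration by parts in $O$.}
In every unit direction on the orthogonal group, $\sqrt{\mathcal I}$ is bounded by a fixed multiple of $1+\|G\|_{\op}$. Hence Lemma~\ref{lem:clip}(ii) applies, and $\phi M$ is continuously differentiable in $O$. Haar invariance gives $\E\,\partial_{ii'}(\phi\,O_i^\top MO_{i'})=0$. Summing over $i$ and $i'$ yields
\[
b\,\E(m_l-m_{l+1})=\E\sum_{i,i'}O_i^\top\{\partial_{ii'}(\phi M)\}O_{i'}.
\]
Here $\partial_{ii'}(\phi M)=(\partial_{ii'}\phi)M+\phi\,\E_{g_j}[(\partial_{ii'}a)J]$. The matrices $O_iO_{i'}^\top$ are orthonormal, so Cauchy--Schwarz gives
\[
b\,|\E(m_l-m_{l+1})|\le\E[\|\nabla\phi\|\,\|M\|_F]+4L\,\E[\phi\|\nabla a\|].
\]
The first term accounts for disagreements in earlier phases. The bound $\|M\|_F\le2/k$ reduces it to the size of a single phase. By \eqref{eq:small}, \eqref{eq:gradients}, and $n=Lb$,
\[
|\E(m_l-m_{l+1})|\le CL^2H\kappa+\frac{CL}{bD}.
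\]
Since $\sum_lQ_l=I$, it follows from \eqref{eq:regime} and \eqref{eq:small} that
\[
\E[\phi\tr M]\le L\,\E m_1+CL^4H\kappa+\frac{CL^3}{bD}\le0.01+\frac C{\sqrt{C_0}}\le0.03.
\]
On $\mathcal G$, we have $\phi=a=1$. Lemma~\ref{lem:clip}(i) and $A^2\preceq A$ now imply
\begin{equation}
\Pp(\mathcal G,\ \|AW\|>\theta)\le2\,\E[\phi\tr M]\le0.06.
\label{eq:short}
\end{equation}

\step{Integration by parts in $g_j$.}
Since $A$ does not depend on $g_j$ and $\tr(I-A)\le4k^2$, we have $\E\|(I-A)v_j\|^2\le4k^2/b$. Thus
\[
\Pp\{\|(I-A)v_j\|>\eta/4\}\le256k^3/b\le0.1.
\]
Put $V=AW\mathbf1\{\|AW\|\le\theta\}$. Combining the last bound with \eqref{eq:good}, \eqref{eq:short}, and $\|W\|\le1$ shows that
\[
\Pp\{p_j\ge7/8,\ \langle v_j,V\rangle\ge\eta/4\}\ge1/2.
\]
Define $\Psi=\phi\psi\,\chi(2-4\langle v_j,V\rangle/\eta)$. It equals one on this event and vanishes when $\langle v_j,V\rangle\le\eta/8$. Hence $\E[\Psi\langle v_j,V\rangle]\ge\eta/8$.

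As a function of the $b$ free coordinates of $g_j$, the cutoff $\Psi$ is continuously differentiable, $\phi$ is constant, and $V$ is locally constant near the support of $\Psi$. The Fisher information for $g_j$ is $Bn$ in each unit direction. Gaussian integration by parts, Lemma~\ref{lem:modal}, and \eqref{eq:hazard} give
\[
\frac\eta8\le\E[\Psi\langle v_j,V\rangle]=\frac1b\E\langle\nabla_{g_j}\Psi,P_LO^\top V\rangle\le\frac{C\theta}b\left(\sqrt{Bn}\,\frac{\rho H}k+\frac\theta\eta\right).
\]
Divide by $\eta$, and use $\sqrt B\le2\eta\sqrt T$ and \eqref{eq:regime}. This yields
\[
\frac18\le CL^{3/2}H\kappa+\frac{CL\sqrt k}b\le\frac C{\sqrt{C_0}},
\]
which is false for sufficiently large $C_0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:rounds}}
\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:upper}. For the lower bound in Theorem~\ref{thm:minimax}, let $k$ be the least power of $16$ above $C_1N^{2/5}\Lambda^4$, where $C_1\ge16$. Then $H\le C\Lambda\log C_1$. For a large enough absolute constant $C_1$, we have $k^{5/2}\ge C_0NH^{10}$, which gives the second hypothesis of Proposition~\ref{prop:lower}. The first follows from the assumed bound on $d$. The proposition then gives the claim.

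For the corollary, let $k$ be the largest power of $16$ with $1600\sqrt k<1/\varepsilon$. Then $k\ge16$, $k$ is of order $\varepsilon^{-2}$, and $H\le2\Lambda_\varepsilon$. Proposition~\ref{prop:lower} applies again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
\begin{proof}
We give the learner first and then the lower bound.

\step{Upper bound.}
If $N=1$, use a constant action. Otherwise, take $k=\lceil\sqrt N\rceil$ blocks of length at most $B=\lceil T/k\rceil$, and put $\lambda=19TN^{-1/4}$. When a dyadic group $J$ of $2^l$ blocks ends, let $S_J$ be the sum of its loss vectors. Draw $\widetilde S_J\sim\cN(S_J,2^{-l/2}\lambda^2I/d)$ by correlated sampling.

Let $S_j$ be the sum of the loss vectors in the first $j$ blocks. Before block $j$, add the $\widetilde S_J$ in the binary decomposition of the first $j-1$ blocks. Since $\sum_l2^{-l/2}<4$, further Gaussian noise from the seed makes this sum have the law of $S_{j-1}+Z$ with $Z\sim\cN(0,4\lambda^2I/d)$. Throughout block $j$, play $w_{(j)}=\Pi\{-(S_{j-1}+Z)/\lambda\}$.

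The function
\[
\Phi(S)=\E\max_{w\in\cK}\{-\langle S+Z,w\rangle-\lambda\|w\|^2/2\}
\]
has a $1/\lambda$-Lipschitz gradient, and $\nabla\Phi(S_{j-1})=-\E w_{(j)}$. Summing the resulting quadratic upper bounds shows that the expected total loss is at most $\Phi(0)-\Phi(S_k)+BT/(2\lambda)$. Moreover, $\Phi(0)\le2\lambda$ and $\Phi(S_k)\ge-\langle S_k,u\rangle-\lambda/2$ for $u\in\cK$. The regret is therefore at most $5\lambda/2+BT/(2\lambda)\le48TN^{-1/4}$.

Two runs satisfy $\E\|S_J-S_J'\|\le\sqrt{2^{l+1}B}$. Gaussians with covariance $\sigma^2I$ and means at distance $x$ have total variation distance at most $x/(2\sigma)$. By \eqref{eq:coupling}, the runs disagree with probability at most
\[
\sum_{l\ge0}\frac k{2^l}\,\frac{\sqrt{2^{l+1}Bd}}{2^{-l/4}\lambda}\le\frac{13\sqrt{kdT}}\lambda\le\rho.
\]

\step{Lower bound.}
Take $k=\lceil C_2\sqrt N\Lambda\rceil$. We show that the regret is at least $cT/\sqrt k$. If $k>T$, this follows from random signs as in the proof of Proposition~\ref{prop:lower}. Otherwise, use $k$ phases of length $B=\lfloor T/k\rfloor$, followed by zero losses. In round $t$ of phase $j$, let
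\[
f_t(w)=-\langle\Pi x_t,w\rangle,\qquad x_t=v_j+\zeta_t,
\]
where all $v_j$ and $\zeta_t$ are independent with law $\gamma_d$. Use the notation of Section~\ref{app:modal} with $\vartheta=(v_1,\ldots,v_k)$.

Put $m(v)=\E\,\Pi(v+\zeta_t)$. The vectors $m(v_j)$ are independent, symmetric, and of norm at most one. Since $\E\langle m(v_j),v_j\rangle=\frac12\E\langle\Pi x_t,x_t\rangle\ge c$, the norm of their sum has second moment at least $ck$ and fourth moment at most $3k^2$. By the inequalities of Jensen and H\"older, the best fixed action has expected loss at most $-cB\sqrt k$.

The map $m$ is $1$-Lipschitz and commutes with orthogonal maps, so $m(v)=\alpha(\|v\|)v$ with $|\alpha|\le1$. Define
\[
\varpi(x)=d\,e^{dx^2/2}\int_x^\infty\alpha(s)s\,e^{-ds^2/2}\,\mathrm ds.
\]
Then $|\varpi|\le1$, and the gradient of $\varpi(\|v\|)e^{-d\|v\|^2/2}$ is $-d\,m(v)e^{-d\|v\|^2/2}$. Integration by parts in $v_j$ and Lemma~\ref{lem:modal} give
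\[
\E\langle m(v_j),\phi_j\psi_jW_j\rangle\le\frac1d\E[\phi_j\|\nabla_{v_j}\psi_j\|]\le C\sqrt{B/d}\;\E h(\Delta_j).
\]
The learner's expected loss in phase $j$ is $-B\,\E\langle m(v_j),\bar w_j\rangle$, where $\bar w_j$ is its average action. This average differs from $\phi_j\psi_jW_j$ with probability at most $\Pp(p_j<7/8)+\E(1-p_j)\le9\rho$. Also, $\sum_j\E h(\Delta_j)\le\rho\log(ek/\rho)$ by concavity. The expected regret is therefore at least
\[
B\left\{c\sqrt k-C\sqrt{N/k}\,\log(ek/\rho)-18\rho k\right\}.
\]
For large $C_2$, the second term is at most a quarter of the first. The same holds for the third term when $\rho N^{1/4}\Lambda^{1/2}$ is below a small enough constant. The regret is thus at least $cT/\sqrt k$, as required.
\end{proof}

\end{document}
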